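# A Direct Proof that Revision-Based Conflict Resolution is Lexicographical

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of a theorem of Qi, Liu and Bell: for a finite stratified propositional knowledge base and a consistent sure formula, applying cardinality-maximizing revision stratum by stratum yields exactly the lexicographical consequences. The proof records only how many formulae each step retains, and reduces the theorem to one inequality. It needs no auxiliary lemma and no ordering on interpretations. The strata need not be consistent. Under the same assumptions, we also prove directly that the procedure is equivalent to *Disjunctive Maxi-Adjustment* (DMA), without using the known equivalence between DMA and the lexicographical system.

## 1 Introduction

Priorities offer a natural way to reason from inconsistent information. The *lexicographical system* (Benferhat et al. 1993, Lehmann 1995) compares consistent subbases by the number of formulae they keep at each level of priority, and accepts what follows from all the best ones. Benferhat et al. (2004) showed that DMA compiles this system into a single classical knowledge base. Qi, Liu and Bell (2005) then proposed an algorithm, called CMR, which revises the strata one after another. Their main result (Theorem 1) is that CMR also compiles the lexicographical system, and hence agrees with DMA (Corollary 1).

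Their proof rests on two lemmas. The first, stated without proof, splits the disjunction of the preferred subbases into one disjunction per stratum. The second matches these disjunctions with the steps of CMR, by an induction with two inclusions at each step.

A shorter route is available through orderings on interpretations. The lexicographical system has a well-known semantics of this kind (Benferhat et al. 1993, Lehmann 1995), which Booth (2000) obtained by iterated revision. Related constructions appear in the conjunctive maxi-adjustment of Meyer, Lee and Booth (2005) and in the description logic algorithm of Qi, Liu and Bell (2006). This is the simplest earlier route to the theorem that we know. It requires three facts:

1. One revision selects the models that satisfy the most formulae of the stratum.
2. Successive selections produce the lexicographically best interpretations.
3. These interpretations are exactly the models of the preferred subbases.

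In this paper, we keep only the first fact, in the form in which it can be read off the definition of revision. We replace the other two by one inequality: a consistent subbase that matches the algorithm's counts before stratum $i$ cannot exceed its count at stratum $i$. The underlying ideas are not ours. Finding a lexicographic maximum one coordinate at a time is standard. Replacing a stratum by a cardinality condition underlies whole-DMA (Benferhat et al. 2004), conjunctive maxi-adjustment, and the compilation of Yahi and Benferhat (2009). Our contribution is the shorter argument.

Section 2 fixes the notation and defines lexicographical consequence. Sections 3 and 4 recall CMR and DMA. Both equivalences are proved in Section 5, and Section 6 concludes.

## 2 Stratified Knowledge Bases

We work in classical propositional logic, with consequence relation $\vdash$. A *knowledge base* $B$ is a finite set of formulae, and $Mod(B)$ is its set of models. A set $X$ is *consistent with* $B$ if $X\cup B$ has a model.

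For a nonempty family $\mathcal X=\{X_1,\dots,X_t\}$ of knowledge bases, let $\bigvee\mathcal X=\{\gamma_1\vee\dots\vee\gamma_t:\gamma_j\in X_j\}$. An interpretation falsifies a member of $\bigvee\mathcal X$ iff it falsifies a member of every $X_j$. Therefore

$$Mod\left(\bigvee\mathcal X\right)=Mod(X_1)\cup\dots\cup Mod(X_t).\tag{1}$$

A *stratified knowledge base* is a sequence $K=(S_1,\dots,S_n)$ of knowledge bases, listed by decreasing priority. Given a sure formula $\phi$, we put $S_0=\{\phi\}$ and $K_\phi=(S_0,S_1,\dots,S_n)$.

A *subbase* of $K_\phi$ is a sequence $A=(A_0,\dots,A_n)$ with $A_i\subseteq S_i$. Its models and consequences are those of $A_0\cup\dots\cup A_n$. Its *profile* is $(|A_0|,\dots,|A_n|)$. Of two different profiles, the *greater* is the one with the larger entry at the first position where they differ.

**Definition 1** (Benferhat et al. 1993) *A consistent subbase of $K_\phi$ is preferred if no consistent subbase has a greater profile. The set of preferred subbases is denoted by $\delta_{Lex}(K_\phi)$. We write $K_\phi\vdash_{Lex}\psi$ if $A\vdash\psi$ for every $A\in\delta_{Lex}(K_\phi)$.*

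## 3 Cardinality-Maximizing Revision

Let $S$ be a knowledge base and $B$ a consistent knowledge base. We write $m(S,B)$ for the largest size of a subset of $S$ that is consistent with $B$. This number exists because the empty subset qualifies.

**Definition 2** (Qi, Liu and Bell 2005) *The cardinality-maximizing revision of $S$ by (the conjunction of) $B$ is*

$$S\circ_{CM}B=\left\{\bigwedge B\right\}\cup\bigvee\{X\subseteq S: |X|=m(S,B),\ X\text{ is consistent with }B\}.$$

**Algorithm 1:** CMR$(K,\phi)$

Input: a stratified knowledge base $K=(S_1,\dots,S_n)$ and a consistent formula $\phi$.

1. Set $KB_0=\{\phi\}$.
2. For $i=1,\dots,n$: if $KB_{i-1}\cup S_i$ is consistent, set $KB_i=KB_{i-1}\cup S_i$. Otherwise set $KB_i=S_i\circ_{CM}KB_{i-1}$.
3. Return $\delta_{CMR}(K_\phi)=KB_n$.

We write $K_\phi\vdash_{CMR}\psi$ if $\delta_{CMR}(K_\phi)\vdash\psi$.

## 4 Disjunctive Maxi-Adjustment

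This section is needed only for Section 5.2. A *conflict* of a knowledge base is a minimal inconsistent subset of it. For a knowledge base $C$, let $d_k(C)$ consist of the disjunctions of $k$ distinct members of $C$. It is empty when $k>|C|$.

**Definition 3** (Benferhat et al. 2004) *Let $S$ be a knowledge base and $B$ a consistent knowledge base. If $B\cup S$ is consistent, then $S\circ_{DMA}B=B\cup S$. Otherwise, let $C$ be the set of members of $S$ that lie in some conflict of $B\cup S$, and put*

$$D_k=B\cup(S\setminus C)\cup d_k(C).$$

*Then $S\circ_{DMA}B=D_k$ for the least $k\geq2$ such that $D_k$ is consistent or $k>|C|$.*

**Algorithm 2:** DMA$(K,\phi)$

Input: as in Algorithm 1.

1. Set $B_0=\{\phi\}$.
2. For $i=1,\dots,n$, set $B_i=S_i\circ_{DMA}B_{i-1}$.
3. Return $\delta_{DMA}(K_\phi)=B_n$.

We write $K_\phi\vdash_{DMA}\psi$ if $\delta_{DMA}(K_\phi)\vdash\psi$.

## 5 Two Equivalences

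### 5.1 CMR and the lexicographical system

The idea is that the sizes chosen by CMR form the greatest profile of a consistent subbase.

**Theorem 1** *Let $K$ be a stratified knowledge base and $\phi$ a consistent formula. For every formula $\psi$,*

$$K_\phi\vdash_{Lex}\psi\quad\text{iff}\quad K_\phi\vdash_{CMR}\psi.$$

**Proof:** Since $\phi$ is consistent, we may regard the initialization of CMR as step $0$, applied to $KB_{-1}=\emptyset$.

Suppose $KB_{i-1}$ is consistent, and put $m_i=m(S_i,KB_{i-1})$. By (1), the models of $KB_i$ are those models of $KB_{i-1}$ that satisfy some $m_i$-element subset of $S_i$. (A subset satisfied by such a model is automatically consistent with $KB_{i-1}$, and the first branch of the algorithm is the case $m_i=|S_i|$.) At least one such model exists, by the definition of $m_i$. So by induction every $KB_i$ is consistent, and

$$\omega\models KB_i\quad\text{iff}\quad\text{for each }j\leq i,\ \omega\text{ satisfies some }m_j\text{-element subset of }S_j.\tag{2}$$

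Taking $i=n$, we see that $Mod(KB_n)$ is the union of the sets $Mod(A)$ over the subbases $A$ of profile $\mathbf m=(m_0,\dots,m_n)$. In particular, one of these subbases is consistent.

No consistent subbase $A$ has a greater profile. Indeed, if $|A_j|=m_j$ for all $j<i$, then $A\vdash KB_{i-1}$ by (2). Hence $A_i$ is consistent with $KB_{i-1}$, which gives

$$|A_i|\leq m_i.$$

The preferred subbases are therefore exactly the consistent subbases of profile $\mathbf m$. Thus $Mod(KB_n)=\bigcup_{A\in\delta_{Lex}(K_\phi)}Mod(A)$, and $\psi$ follows from $KB_n$ iff it follows from every preferred subbase. ∎

Qi, Liu and Bell assume that each stratum is consistent, which the proof does not need. The consistency of $\phi$ is implicit in their paper, where every preferred subbase contains $\phi$. It cannot be dropped: a base containing an inconsistent $\phi$ entails $\bot$, whereas no preferred subbase does.

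The following example shows why it is easier to track the sizes of the selected subsets than the subsets themselves.

**Example 1** *Let $\phi=\neg a\vee\neg b$, $S_1=\{a,b\}$ and $S_2=\{\neg b\}$. Step 1 selects $\{a\}$ and $\{b\}$, so $KB_1=\{\phi,a\vee b\}$. Step 2 gives $KB_2=\{\phi,a\vee b,\neg b\}$. Here $\mathbf m=(1,1,1)$, and the only consistent subbase with this profile is $(\{\phi\},\{a\},\{\neg b\})$. It has the same models as $KB_2$.*

The subset $\{b\}$ is selected at step 1 but occurs in no preferred subbase. So the subsets selected by CMR need not coincide with the components of the preferred subbases, and the equality in Lemma 2 of Qi, Liu and Bell (2005) must be read as logical equivalence. A later stratum can eliminate a subset selected at step $i$, but it cannot change $m_i$.

### 5.2 CMR and DMA

We now show that a step of DMA selects the same models as a step of CMR.

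**Proposition 1** *Let $S$ be a knowledge base and $B$ a consistent knowledge base. The models of $S\circ_{DMA}B$ are those models of $B$ that satisfy some $m(S,B)$-element subset of $S$.*

**Proof:** Call these models *best*. They are the models of $B$ that falsify the fewest formulae of $S$, namely $r=|S|-m(S,B)$. If $r=0$, then $S\circ_{DMA}B=B\cup S$ and we are done. So let $r\geq1$, and take $C$ and $D_k$ as in Definition 3.

Let $\omega$ be a best model, let $X$ be the set of formulae of $S$ true in $\omega$, and let $\gamma\in S\setminus X$. Since $|X|=m(S,B)$, the set $B\cup X\cup\{\gamma\}$ contains a conflict. Since $B\cup X$ is consistent, this conflict contains $\gamma$, so $\gamma\in C$. Hence every best model satisfies $S\setminus C$, and $r\leq|C|$.

An interpretation satisfies $d_k(C)$ iff it falsifies fewer than $k$ formulae of $C$. So the models of $D_k$ are the models of $B\cup(S\setminus C)$ that falsify fewer than $k$ formulae of $S$. For $k\leq r$ there are none, and for $k=r+1$ they are exactly the best models. As $1\leq r\leq|C|$, Definition 3 chooses $k=r+1$. ∎

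**Corollary 1** *Let $K$ be a stratified knowledge base and $\phi$ a consistent formula. For every formula $\psi$,*

$$K_\phi\vdash_{DMA}\psi\quad\text{iff}\quad K_\phi\vdash_{CMR}\psi\quad\text{iff}\quad K_\phi\vdash_{Lex}\psi.$$

**Proof:** We have $B_0=KB_0$. If $Mod(B_{i-1})=Mod(KB_{i-1})$, then $B_{i-1}$ is consistent and $m(S_i,B_{i-1})=m_i$, so Proposition 1 and (2) give $Mod(B_i)=Mod(KB_i)$. The first equivalence follows by induction, and the second is Theorem 1. ∎

## 6 Conclusions

In this paper, we proved from the definitions that CMR yields the lexicographical consequences of any finite stratified knowledge base with a consistent sure formula. The sizes chosen by the algorithm are attained by a consistent subbase, and no consistent subbase has a greater profile. A comparison of single steps then gave the equivalence with DMA. The compilation theorem of Benferhat et al. (2004), on which the original proof of that equivalence relied, is obtained here as a consequence.
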